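# Learning Networks of Small Continuous Time Markov Chains without Visiting Every State

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge labeled continuous-time Markov chains (CTMCs) can be identified in the limit from sample executions. The known proof waits for the sample to visit every state, and a concurrent system can have exponentially many states. We study synchronized products of $r$ deterministic modules with at most $m$ states and $d$ labels each, in which one module sets the rate of a label and others may block it. The learner knows $m$ and $d$ and sees only labels and times.

We show that $\tilde O(rmd^2/\varepsilon^2)$ traces suffice to learn the trace distribution within total variation distance $\varepsilon$, with no assumption on the rates or on how well states are separated. For fixed $m$ and $d$, this is optimal up to logarithmic factors and the algorithm runs in polynomial time. A second algorithm recovers the exact graph of the minimal chain from a sample that covers only local configurations sufficiently often, provided that the distinct rates of each label are separated. With growing parameters, it identifies every edge labeled CTMC in the limit.

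## 1. Introduction

The CTMCs used to analyze performance and reliability are usually assembled from small components, such as queues, servers and repair units, that synchronize on shared actions [12]. The number of states of such a model can be exponential in the number of components. When no trustworthy model of a deployed system is available, one would like to infer it from execution logs, at a cost governed by the components and not by their product.

Sen, Viswanathan and Agha [17] introduced edge labeled CTMCs and adapted the state merging algorithm ALERGIA [6] to learn them. Their main result is that the target is identified in the limit. The result gives no sample bound, and its proof needs a *structurally complete* sample, one that traverses every state and transition. They leave open how to scale to large chains, and how much confidence can be placed in a model learned from a small sample.

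Mao et al. [14] later studied the convergence of state merging for temporal properties, including timed ones. For probabilistic deterministic automata, finite sample guarantees are known [8, 16, 1, 4]. They grow polynomially with the number of states and with the inverse of a distinguishability parameter, so for a network they are exponential in the number of modules.

Several lines of work exploit composition. Batu et al. [3] and Seroussi et al. [18] separate interleaved finite-memory processes that are independent and have disjoint alphabets. Synchronizing components can be learned from queries [11, 7]. Continuous-time Bayesian networks can be learned when the local states are observed [15]. Closest to our setting, Heinz and Rogers [10] identify in the limit languages defined by a product of given automata, and Shibata and Heinz [19] show that maximum likelihood for a given product of probabilistic automata is a convex problem. We know of no earlier sample bound polynomial in the number of modules for passively learning synchronizing CTMCs with hidden local states.

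In this paper we strengthen the result of [17] by giving such bounds. Our algorithms take a *dictionary* of $D$ automata with at most $m$ states, which must include the graphs of the modules. Over $k$ labels, the dictionary of all graphs with $m$ states that react to at most $d$ labels has $D\le(km^m)^d$, so knowing $m$ and $d$ is enough. Both algorithms run in time polynomial in the sizes of the sample and the dictionary. For networks in which the rate of each label is set by one module, we prove the following.

- **Exact identification (Theorem 4).** Let $\pi$ be the least nonzero probability that a trace fires a given label while two given dictionary automata are in given states. With confidence $1-\alpha$, a sample of $O(\log(2kDm/\alpha)/(\pi\varepsilon^2))$ traces gives the exact set of behaviors, and every rate at every reachable state within a factor $e^\varepsilon$. If distinct rates of a label differ by more than that factor, it gives the graph of the minimal chain. Section 6 exhibits chains with $2^{\Omega(r)}$ states that are identified from $O(\log r)$ traces of expected length $2r$.
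- **Approximation (Theorem 7).** With no assumption on coverage, separation or the range of the rates, $\tilde O(rmd^2/\varepsilon^2)$ traces give a network within total variation distance $\varepsilon$ of the target.

For fixed $m$ and $d$ we give lower bounds that match the first bound up to a constant, at constant confidence, and the second up to logarithms. Corollary 5 recovers identification in the limit for arbitrary chains. The general dictionary is exponential in the size of a module, so we do not improve the running time of state merging on a single large chain. Without distinguishability, that problem is as hard as learning noisy parities [13].

We borrow several ideas. Our guards are those of [10], and comparing candidates in pairs follows Strehl et al. [20]. Greedy selection of a short conjunction is due to Haussler [9], and Lemma 10 is the argument of Barron and Cover [2]. The new difficulty is that a log has no negative examples: a label that does not fire may be blocked or merely slow, and its rate cannot be estimated without knowing when it is blocked. Our main technical step, Lemma 9, shows that greedy descent on a capped likelihood resolves both questions together, however far apart the rates are.

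Section 2 defines the model and Section 3 gives the algorithms. Section 4 treats exact identification and Section 5 approximation. Examples follow in Section 6 and open problems in Section 7.

## 2. Preliminaries

Fix an alphabet $\Sigma$ of $k$ labels. Logarithms are natural, $0\cdot\infty=0$, and $\mathrm{TV}$ denotes total variation distance.

**Definition 1** *A* skeleton *$A$ is a complete deterministic finite automaton over $\Sigma$ without final states. We write $A(w)$ for its state after the word $w$. A* module *is a skeleton together with a factor $\rho(s,a)\ge0$ for each state $s$ and label $a$.*

Deleting the edges with factor zero turns a module into an edge labeled CTMC in the sense of [17], and every such chain arises in this way. We omit the atomic propositions of [17], since those of a state can be appended to the labels of its incoming edges.

**Definition 2** *A* network *is a list of modules $(A_i,\rho_i)$, $1\le i\le r$, with* rate function
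$$\lambda(w,a)=\prod_{i=1}^r\rho_i(A_i(w),a).$$
*Each label $a$ must have an* owner*, a module such that all other modules have factors in $\{0,1\}$ for $a$. Any other module with a zero factor for $a$ is a* blocker *of $a$. We write $b_a$ for the number of blockers of $a$, and $b=\sum_a b_a$.*

A single module is a network with $b=0$. A network has *module size $(m,d)$* if each module has at most $m$ states and an alphabet of at most $d$ labels, outside which all its edges are self-loops with factor 1, and these alphabets cover $\Sigma$. In that case $k\le rd$ and $b\le rd$.

A word is *feasible* if each of its letters has positive rate after the letters preceding it. Feasible words $u,v$ are *equivalent* if $\lambda(uz,a)=\lambda(vz,a)$ for every label $a$ and every $z$ with $uz$ and $vz$ feasible. By induction, equivalent words have the same feasible continuations. The equivalence classes are the states of the *minimal chain*, which is the quotient used in [17]. Two networks have the *same structure* if they have the same feasible words and the same equivalence. Their minimal chains then have the same labeled graph.

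**Lemma 1** *Suppose that $\lambda$ and $\mu$ have the same feasible words, and that $\lambda(u,a)=\lambda(v,a)$ iff $\mu(u,a)=\mu(v,a)$, for all feasible $u,v$ and all $a$. Then they have the same structure.*

**Proof:** Equivalence is defined through feasibility and these equalities alone. ∎

## 3. Learning Networks of Edge Labeled CTMCs

### 3.1. Generating Samples

As in [17], executions are cut off with a known stopping probability $p\in(0,1)$. Put $E(w)=\sum_a\lambda(w,a)$. After the labels $w$ have occurred, the trace stops with probability $p$. Otherwise it makes a *step* with *history* $w$.

- If $E(w)>0$, the step fires $a$ after time $t$, with density $\lambda(w,a)e^{-E(w)t}$.
- If $E(w)=0$, the step is recorded as a deadlock $(\bot,\infty)$ and the trace ends. Our exact algorithm does not use these records.

Let $P_\lambda$ be the law of a trace. The expected number of steps in a trace is less than $1/p$.

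A sample consists of $N$ independent traces. We list all their steps as $(w_j,a_j,t_j)$, $1\le j\le n$, where $w_j$ is the history within the trace.

### 3.2. Definitions

A *dictionary* $\mathcal D$ is a set of $D$ skeletons with at most $m$ states each. It *covers* a network if it contains the skeleton of every module, up to renaming of states and unreachable states. Let $\mathcal D(m,d)$ consist of the skeletons on $\{1,\dots,m\}$, with initial state 1, in which at most $d$ labels ever change the state. It has at most $(km^m)^d$ elements and covers all networks of module size $(m,d)$.

**Definition 3** *For $B\in\mathcal D$, the* guard *$g_{B,a}(w)$ is 1 if some step of the sample has $a_j=a$ and $B(w_j)=B(w)$, and is 0 otherwise. For $G\subseteq\mathcal D$, put $g_{G,a}=\prod_{B\in G}g_{B,a}$.*

Every step that fires $a$ passes every guard for $a$. Both algorithms return, for each label $a$, a rate of the form
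$$\mu(w,a)=f(A(w))\,g_{G,a}(w).\tag{1}$$
This describes a network with one owner and $|G|$ further modules for $a$, all having factor 1 for the other labels.

**Definition 4** *A* cell *is a tuple $c=(a,A,q,B,q')$, where $A,B\in\mathcal D$ and $q,q'$ are states of $A,B$. A word $w$ lies in $c$ if $A(w)=q$ and $B(w)=q'$. The cell is* live *if it contains a feasible $w$ with $\lambda(w,a)>0$. The* local coverage *$\pi$ is the minimum, over live cells, of the probability that a trace fires $a$ at a history in the cell. If no cell is live, $\pi=1$.*

Let $n_c$ count the steps with $w_j$ in $c$ and $a_j=a$. A sample is *locally complete* if $n_c>0$ for every live cell. There are at most $kD^2m^2$ cells, however many states the network has.

**Lemma 2** *Let $\mathcal D$ cover the target.*

*(a) If a module with skeleton $B$ has factor zero for $a$ after $w$, then $g_{B,a}(w)=0$.*

*(b) If the sample is locally complete and $w$ is feasible, then $g_{\mathcal D,a}(w)=1$ iff $\lambda(w,a)>0$.*

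**Proof:** For (a), the label $a$ cannot fire while $B$ is in the state $B(w)$. This also gives the "only if" part of (b). If $\lambda(w,a)>0$, each cell $(a,B,B(w),B,B(w))$ is live and so has been observed. Hence all guards equal 1. ∎

### 3.3. Learning Algorithms

The first algorithm (Figure 1) keeps all guards. Let $T_c$ be the sum of the finite times $t_j$ over the steps with $w_j$ in $c$ and $g_{\mathcal D,a}(w_j)=1$. When $n_c>0$, put $y_c=n_c/T_c$. The *spread* of $A$ for $a$ is the largest value of $\log(y_c/y_{c'})$ over observed cells $c,c'$ that both begin with $(a,A,q)$ for some $q$. It is zero if $a$ never fires. A small spread means that no second skeleton reveals much more about the rate than $A$ does.

```
algorithm learnExact
Input: a sample, a dictionary 𝒟, a tolerance ε
for each label a do
  A ← a skeleton of least spread for a
  for each state q of A do
    f(q) ← y_c for c = (a,A,q,A,q), or 0 if n_c = 0
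  while some positive f(q) is unmarked do
    y ← the least unmarked positive value
    replace by y, and mark, each unmarked f(q) in [y, y·exp(ε/2)]
  define μ(·,a) by (1) with G = 𝒟
return μ
```
*Figure 1. Exact identification*

If the sample is not locally complete, keeping all guards may forbid too much. The second algorithm (Figure 2) selects a few. Given a failure probability $\alpha\in(0,1)$, put
$$M=\Big\lceil\frac{6kmN}{p\alpha}\Big\rceil,\qquad\Lambda=\log M,\qquad\kappa=\log(2^{m+1}D).$$
Define the *capped loss*
$$\ell_a(\mu)=\sum_{j=1}^n\min\{\mu(w_j,a)t_j,\Lambda\}-\sum_{j:\,a_j=a}\log\mu(w_j,a),\qquad\ell=\sum_a\ell_a .$$
A function $f$ on the states of $A$ is *admissible* for $a$ if it vanishes on the states where $a$ never fired, and
$$1/M\le f(A(w_j))\,t_j\le\Lambda\quad\text{whenever }a_j=a.$$
Let $F_a(A,G)$ be the minimum of $\ell_a$ over the rates (1) with $f$ admissible. It is $+\infty$ if there is no such $f$.

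```
algorithm learnApprox
Input: a sample, a dictionary 𝒟, p, α
for each label a do
  for each A in 𝒟 do
    G(A,0) ← ∅
    for u = 1 to D do
      B ← a skeleton outside G(A,u−1) minimizing F_a(A, G(A,u−1) ∪ {B})
      G(A,u) ← G(A,u−1) ∪ {B}
  choose A and 0 ≤ u ≤ D minimizing F_a(A, G(A,u)) + 4κu
  define μ(·,a) by (1) with G = G(A,u) and the minimizing f
    (take f = 0 if the minimum is infinite)
return μ
```
*Figure 2. Approximation with few guards*

### 3.4. Complexity

We count operations on real numbers, including logarithms and exponentials. *learnExact* takes $O(kD^2(n+m^2))$ operations.

Computing $F_a(A,G)$ is a separate one-dimensional problem for each state of $A$. Between consecutive breakpoints $\Lambda/t_j$, the objective has the form $yT-n'\log y+\text{const}$, whose minimum is at $n'/T$ or at an endpoint. Sorting the breakpoints therefore suffices, and *learnApprox* takes $O(kD^3(n+m)\log(n+2))$ operations. Neither algorithm builds the product of the modules.

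## 4. Exact Learning and Learning in the Limit

We first bound the error of the estimates $y_c$. A live cell $c$ with label $a$ is *uniform with rate $y$* if $\lambda(w,a)\in\{0,y\}$ for all $w$ in $c$. By Definition 2, a live cell is uniform whenever one of its two skeletons is that of the owner of $a$. Let $T_c^*$ be the total time of the steps with $w_j$ in $c$ and $\lambda(w_j,a)>0$.

**Lemma 3** *Let $c$ be uniform with rate $y$, and let $x>0$ and $0<h\le1/4$. Except with probability $2e^{-x}$, the inequality $n_c\ge x/h^2$ implies $|\log(yT_c^*/n_c)|\le2h$.*

**Proof:** Let $\theta=\pm h$, and consider a step counted in $T_c^*$, with total rate $E\ge y$. Given the past, its label and its time are independent. Hence $(1+\theta)^{\mathbf 1[a_j=a]}e^{-\theta yt_j}$ has conditional mean
$$\Big(1+\frac{\theta y}{E}\Big)\frac{E}{E+\theta y}=1.$$
The running product of these terms is a nonnegative martingale. By Fatou's lemma, its final value $(1+\theta)^{n_c}e^{-\theta yT_c^*}$ has mean at most 1.

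By Markov's inequality, except with probability $2e^{-x}$, we have $n_c\log(1+\theta)-\theta yT_c^*\le x$ for both signs of $\theta$. If $x\le h^2n_c$, this gives
$$1-\frac{3h}2\le\frac{\log(1+h)}h-h\le\frac{yT_c^*}{n_c}\le\frac{-\log(1-h)}h+h\le1+2h.$$
For $h\le1/4$, both ends lie in $[e^{-2h},e^{2h}]$. ∎

**Theorem 4** *Let $\mathcal D$ cover a network with rate function $\lambda$ and local coverage $\pi$. Let $0<\varepsilon\le1$ and*
$$N\ge\frac{1152}{\pi\varepsilon^2}\log\frac{3kD^2m^2}{\alpha}.$$
*With probability at least $1-\alpha$, the output $\mu$ of* learnExact *satisfies the following.*

*(a) It has the same feasible words as $\lambda$, and $e^{-\varepsilon}\lambda(w,a)\le\mu(w,a)\le e^\varepsilon\lambda(w,a)$ for all feasible $w$ and all $a$.*

*(b) Suppose that, for each $a$, any two distinct positive values of $\lambda(\cdot,a)$ on feasible words differ by a factor greater than $e^\varepsilon$. Then $\mu$ has the same structure as $\lambda$.*

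**Proof:** Put $h=\varepsilon/24$ and $x=\log(3kD^2m^2/\alpha)$, so that $N\pi\ge2x/h^2$. By the Chernoff bound, a live cell has $n_c\ge N\pi/2\ge x/h^2$ except with probability $e^{-N\pi/8}\le e^{-x}$. Take a union bound over these events and those of Lemma 3. With probability at least $1-\alpha$, the sample is locally complete, so that $T_c=T_c^*$ by Lemma 2, and
$$|\log(y_c/y)|\le2h\quad\text{for every uniform cell $c$ with rate }y.\tag{2}$$

Fix $a$. Let $A^*$ be the skeleton of its owner and $A$ the chosen skeleton. For each $q$, the live cells beginning with $(a,A^*,q)$ are uniform with a common rate. So $A^*$ has spread at most $4h$, and therefore so does $A$.

Let $w$ be feasible with $\lambda(w,a)>0$. The cell $c=(a,A,A(w),A^*,A^*(w))$ is uniform with rate $\lambda(w,a)$. Before the rounding loop, the bound on the spread gives $|\log(f(A(w))/y_c)|\le4h$. With (2), this yields
$$|\log f(A(w))-\log\lambda(w,a)|\le6h.\tag{3}$$
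Rounding changes $\log f$ by at most $12h$, so the final error is at most $18h\le\varepsilon$. By Lemma 2(b), on feasible words the guard vanishes exactly where $\lambda$ does. Induction on length then shows that $\mu$ and $\lambda$ have the same feasible words. This proves (a).

For (b), the inequality (3) shows that estimates of the same rate have logarithms within $12h$ of each other. Estimates of distinct rates have logarithms more than $24h-12h=12h$ apart. Each round of the loop therefore merges exactly the estimates of one rate, and Lemma 1 applies. ∎

Letting the dictionary grow slowly gives the conclusion of [17], with probability one and with no knowledge of the target.

**Corollary 5** *There is an algorithm running in time polynomial in $N$, $n$ and $k$ with the following property. For every edge labeled CTMC, almost surely, its output has the labeled graph of the minimal chain for all large $N$, and the rates converge to the true rates.*

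**Proof:** Let $m$ be the largest integer with $m^{mk}\le N$ and $m^3\le1+\log N$. Run *learnExact* with $\varepsilon=N^{-1/4}$ and the dictionary of all $m^{mk}$ skeletons on $\{1,\dots,m\}$ with initial state 1. For large $N$, this dictionary covers the target and the hypothesis of Theorem 4(b) holds.

Let the target have $\sigma$ states, and let $\beta$ be $1-p$ times its least positive jump probability (put $\beta=1$ if it has no edges). The product of the target with two skeletons has at most $\sigma m^2$ states. So every live cell is observed along some feasible word of length at most $\sigma m^2$, and
$$\pi\ge\beta^{\sigma m^2}=N^{-o(1)}.$$
Thus Theorem 4 applies with $\alpha=N^{-2}$ for large $N$. By the Borel–Cantelli lemma, almost surely its conclusions fail only finitely often.

It remains to make the minimal chain explicit. Put $s=\lfloor\log_{k+1}N\rfloor$. Classify the $\mu$-feasible words $u$ of length at most $s+1$ by the table of values $\mu(uz,a)$, where $|z|\le s$ and $uz$ is feasible. This takes polynomial time. In a chain with at most $\sigma$ states, words of length less than $\sigma$ reach every reachable state and separate every inequivalent pair. So once $s\ge\sigma$, the tables give the states, edges and rates of the minimal chain of $\mu$. ∎

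The dependence of Theorem 4 on $k$, $\pi$ and $\varepsilon$ is optimal, even when $D=m=1$.

**Proposition 6** *Let $k\ge8$, $0<\pi\le1/2$ and $0<\varepsilon\le1/3$. There is a stopping probability for which the following holds. Any learner that achieves Theorem 4(a) with probability $2/3$ on all one-state chains of local coverage at least $\pi$ needs $N\ge(\log k)/(432\pi\varepsilon^2)$.*

**Proof:** Let $\lambda_0$ give every label rate 1. Let $\lambda_i$ differ from it by giving label $i$ the rate $y=e^{3\varepsilon}$. Its total rate $E$ lies in $[k,k+2]$. Choose $p$ so that the mean trace length $R=(1-p)/p$ equals $2\pi(k+2)$. Under $\lambda_i$, a trace contains any given label with probability at least $(R/E)/(1+R/E)\ge\pi$.

The Kullback–Leibler divergence of $P_{\lambda_i}$ from $P_{\lambda_0}$ is
$$\frac RE(y\log y-y+1)\le4\pi(y-1)^2\le144\pi\varepsilon^2.$$
A successful output determines $i$. Fano's inequality therefore gives $144N\pi\varepsilon^2\ge\frac23\log k-\log2\ge\frac13\log k$. ∎

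## 5. Learning from Incomplete Samples

Local coverage can be very small, for example in a system with rare failures. The next theorem does not involve it.

**Theorem 7** *Let $\mathcal D$ cover a network with rate function $\lambda$, and put*
$$W=k\kappa+5km\Lambda+14\,b\kappa\Lambda^2.$$
*For every $N\ge1$, with probability at least $1-\alpha$,* learnApprox *returns a network $\mu$ with at most $k+W/\kappa$ modules such that*
$$\mathrm{TV}(P_\lambda,P_\mu)\le2\sqrt{W/N}.$$

The proof has two parts. We show that the greedy loop reaches nearly the loss of the target with few guards. We then show that any hypothesis with small loss and few guards is close to the target.

Call the sample *regular* if

1. $n\le M$;
2. $E(w_j)t_j\le\Lambda$ for every step; and
3. $\lambda(w_j,a_j)t_j\ge1/M$ for every step that fires a label.

**Lemma 8** *The sample is regular with probability at least $1-\alpha/2$.*

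**Proof:** The expected number of steps is at most $N/p$, so condition 1 fails with probability at most $N/(pM)$. Given its past, a step violates condition 2 with probability at most $e^{-\Lambda}=1/M$. It fires a given label $a$ before time $1/(M\lambda(w_j,a))$ with probability at most $1/M$. The total failure probability is at most $(k+2)N/(pM)\le\alpha/2$. ∎

**Lemma 9** *Let the sample be regular, and let $A$ be the skeleton of the owner of $a$. Then, for some $u\le7\Lambda^2b_a$,*
$$F_a(A,G(A,u))\le\ell_a(\lambda)+1.$$

**Proof:** Fix $G\subseteq\mathcal D$ and let $f$ attain $F_a(A,G)$. An admissible function exists, since by regularity the owner's factors are admissible values on the states where $a$ fired. Call step $j$ *open* if $g_{G,a}(w_j)=1$. Let
$$X=\sum_{j\text{ open},\ \lambda(w_j,a)=0}\min\{f(A(w_j))t_j,\Lambda\}$$
be the loss spent on open steps at which $a$ is in fact disabled. We claim that
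$$F_a(A,G)-\ell_a(\lambda)\le2\Lambda X.\tag{4}$$

Both sides are sums over the states $q$ of $A$. A state where $a$ never fired contributes zero to $F_a$ and $X$, and a nonnegative amount to $\ell_a(\lambda)$. So consider a state $q$ where $a$ fired $n_q\ge1$ times. Let $y^*>0$ be the owner's factor there, and put $y=f(q)$. The admissible values at $q$ form an interval $J$ that contains $y$ and $y^*$, and the ratio of its endpoints is at most $M\Lambda$.

Among the open steps with $A(w_j)=q$, let $T$ be the total time of those with $\lambda(w_j,a)>0$. Let $\xi(z)$ be the sum of $\min\{zt_j,\Lambda\}$ over the others. Then $q$ contributes $\xi(y)$ to $X$, and at least $y^*T-n_q\log y^*$ to $\ell_a(\lambda)$.

Write $\varphi(z)$ for the contribution of $q$ to the capped loss when $f(q)=z$. Regularity gives $y^*t_j\le\Lambda$ for the steps counted in $T$, so
$$\varphi(z)=zT+\xi(z)-n_q\log z\qquad\text{for }z\le y^*.$$

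*Case $y\ge y^*$:* Since $\varphi(y)\le\varphi(y^*)$, the state contributes at most $\xi(y^*)\le\xi(y)$ to the left side of (4).

*Case $y<y^*$:* Since $y$ minimizes $\varphi$ on $J\supseteq[y,y^*]$, the right derivative of $\varphi$ at $y$ is nonnegative. Also $y\,\xi'_+(y)\le\xi(y)$. Hence $n_q-yT\le\xi(y)$. Using $y^*-y\ge y\log(y^*/y)$, the contribution of the state is at most
$$\begin{aligned}\xi(y)+n_q\log\frac{y^*}y-(y^*-y)T&\le\xi(y)+(n_q-yT)\log\frac{y^*}y\\&\le\xi(y)\big(1+\log(M\Lambda)\big)\le2\Lambda\,\xi(y).\end{aligned}$$
This proves (4).

Now consider a step that contributes a positive amount to $X$. The owner's factor is positive there, so one of the $b_a$ blockers has factor zero. By Lemma 2(a), the guard of that blocker's skeleton closes the step. Thus, if $X>0$, some skeleton outside $G$ closes steps that carry at least $X/b_a$ of the loss. Adding it while keeping $f$ lowers the loss by at least that amount.

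Put $\Phi_u=F_a(A,G(A,u))-\ell_a(\lambda)$. If $b_a=0$, then $X=0$ and $\Phi_0\le0$. Otherwise (4) gives $\Phi_0\le2M\Lambda^2\le e^{3\Lambda}$. Whenever $\Phi_u>0$, we have $X>0$, hence $u<D$, and the greedy choice gives
$$\Phi_{u+1}\le\Big(1-\frac1{2\Lambda b_a}\Big)\Phi_u.$$
So $\Phi_u\le1$ for some $u\le\lceil6\Lambda^2b_a\rceil\le7\Lambda^2b_a$. ∎

The next lemma is standard [2].

**Lemma 10** *Let $(Q_\nu)$ be a countable family of trace laws, fixed independently of the sample, with weights $L(\nu)$ satisfying $\sum_\nu e^{-L(\nu)}\le1$. Let $R_\nu$ be the logarithm of the ratio of the sample's density under $P_\lambda$ to its density under $Q_\nu$. With probability at least $1-\alpha/2$, for all $\nu$,*
$$\tfrac N2\,\mathrm{TV}(P_\lambda,Q_\nu)^2\le\tfrac12R_\nu+L(\nu)+\log(2/\alpha).$$

**Proof:** The affinity $\int\sqrt{dP_\lambda\,dQ_\nu}$ is at most $\sqrt{1-\mathrm{TV}^2}\le e^{-\mathrm{TV}^2/2}$. So $e^{-R_\nu/2}$ has mean at most $e^{-N\,\mathrm{TV}^2/2}$. Apply Markov's inequality with failure probability $e^{-L(\nu)}\alpha/2$, and sum over $\nu$. ∎

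**Proof of Theorem 7:** *The capped loss as a likelihood.* For a rate function $\nu$, define a trace law $Q_\nu$ by modifying each step of $P_\nu$ as follows. Every label $a$ with $\nu(w,a)>0$ draws an exponential time of that rate, and withdraws if the time exceeds $\Lambda/\nu(w,a)$. The earliest remaining label fires. If none remains, the step is $(\bot,\infty)$.

For $\nu(w,a)t\le\Lambda$, the density of $(a,t)$ is
$$\nu(w,a)\exp\Big(-\sum_{a'}\min\{\nu(w,a')t,\Lambda\}\Big).$$
The mass of $(\bot,\infty)$ is the same exponential at $t=\infty$. A withdrawal occurs with probability at most $k/M$ per step, so coupling gives
$$\mathrm{TV}(P_\nu,Q_\nu)\le k/(pM).\tag{5}$$

*A countable family.* For each $a$, let $Y_a$ consist of 0 and the integer powers of $1+1/M$ that lie in $[y^*/(2M\Lambda),\,M\Lambda y^*]$ for some positive factor $y^*$ that the owner gives to $a$. There are at most $m$ such factors, and each interval contains at most $1+8M\Lambda$ powers. Since $m\le M/6$ and $\Lambda\le M/2$, we get $|Y_a|\le10mM\Lambda\le M^3$. These sets depend on the target but not on the sample.

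A member $\nu$ of our family specifies, for each label $a$:

- a skeleton $A\in\mathcal D$ and a function $f$ from its states to $Y_a$;
- a list of $u_a\ge0$ skeletons from $\mathcal D$, each with a subset of its states.

The rate $\nu(w,a)$ is $f(A(w))$ if every listed skeleton is in its subset after $w$, and zero otherwise. Put
$$L(\nu)=\sum_a\big(\log(2D)+3m\Lambda+\kappa u_a\big).$$
For one label and a given $u$ there are at most $DM^{3m}(2^mD)^u$ choices, whose total weight is at most $2^{-u-1}$. Hence $\sum_\nu e^{-L(\nu)}\le1$. With probability at least $1-\alpha$, the sample is regular and the conclusion of Lemma 10 holds. Assume both.

*Rounding the output.* Let $U$ be the total number of guards in the output $\mu$. Lemma 9 and the selection rule give
$$\ell(\mu)+4\kappa U\le\ell(\lambda)+k+28\,b\kappa\Lambda^2.\tag{6}$$
Obtain $\nu$ by rounding each positive value $f(q)$ down to a power of $1+1/M$. For such a value there is a step $j$ that fires $a$ in state $q$. Both $f(q)t_j$ and $\lambda(w_j,a)t_j$ lie in $[1/M,\Lambda]$, so the rounded value is in $Y_a$. Thus $\nu$ belongs to the family.

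Rounding down does not increase the capped terms, so $\ell(\nu)\le\ell(\mu)+n/M\le\ell(\mu)+1$. The rate functions $\mu$ and $\nu$ have the same deadlocks, and each step density of $P_\nu$ is at least that of $P_\mu$ divided by $1+1/M$. Coupling step by step gives
$$\mathrm{TV}(P_\mu,P_\nu)\le1/(pM).\tag{7}$$

*Combining the bounds.* Every firing step has $0<\nu(w_j,a_j)t_j\le\Lambda$. By regularity, the cap does not alter any term of $\ell(\lambda)$. The factors due to stopping are the same under $P_\lambda$ and $Q_\nu$. Therefore $R_\nu=\ell(\nu)-\ell(\lambda)$. Lemma 10 and (6) now give
$$\tfrac N2\,\mathrm{TV}(P_\lambda,Q_\nu)^2+\kappa U\le\tfrac{k+1}2+14\,b\kappa\Lambda^2+k\log(2D)+3km\Lambda+\log\tfrac2\alpha\le W.$$
In particular, the output has $k+U\le k+W/\kappa$ modules. With (5) and (7),
$$\mathrm{TV}(P_\lambda,P_\mu)\le\sqrt{2W/N}+\frac{k+1}{pM}\le\sqrt{2W/N}+\frac1{3N}\le2\sqrt{W/N}.\qquad∎$$

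**Corollary 11** *Networks of $r$ modules with module size $(m,d)$ can be learned within total variation distance $\varepsilon$, with confidence $1-\alpha$, from*
$$O\Big(\frac{rmd^2}{\varepsilon^2}\log^3\frac{2rmd}{p\alpha\varepsilon}\Big)$$
*traces. For fixed $m$ and $d$, the running time is polynomial in $r$ and the size of the sample. For $r\ge2$, small $\varepsilon$ and confidence $3/4$, $\Omega(r/\varepsilon^2)$ traces are necessary, already when $m=d=1$ and $p=1/2$.*

**Proof:** With the dictionary $\mathcal D(m,d)$ we have $k,b\le rd$ and $\kappa=O(md\Lambda)$. So $W=O(rmd^2\Lambda^3)$, and the upper bounds follow from Theorem 7 and Section 3.4.

For the lower bound, take $r$ one-state modules, each owning one label, with rates summing to 1. The labels in a trace are independent draws from an arbitrary distribution on $r$ points, and the times and length carry no information. So $N$ traces can be simulated from $12N$ draws, except with probability $1/12$. An $\varepsilon$-approximation of the trace law gives, through its first label, an $O(\varepsilon)$-approximation of that distribution. Finding one with probability $2/3$ requires $\Omega(r/\varepsilon^2)$ draws [5]. ∎

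**Confidence in verification.** Theorem 7 also controls the executions of the system without stopping. Consider a measurable property of the first $s$ steps, and sample with $p=1/(s+1)$. Give a trace weight $(1-p)^{-s}$ if it has at least $s$ steps and they satisfy the property. Give it weight $(1-p)^{-s'}$ if it deadlocks at step $s'<s$ and satisfies the property, and weight zero otherwise.

The mean weight is the probability of the property, and all weights lie in $[0,e]$. So, with confidence $1-\alpha$, the learned network gives the probabilities of all such properties simultaneously within $2e\sqrt{W/N}$. The horizon $s$ enters $W$ only through logarithms.

Finally, ownership can be dropped at the price of a sample bound that is nearly linear in $D$. The proof uses convexity in the manner of [19].

**Proposition 12** *Let $\mathcal D$ cover a list of modules with arbitrary nonnegative factors. Suppose we are given $H\ge1$ such that, for each $a$,*
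$$\sum_i\max_{s:\,\rho_i(s,a)>0}|\log\rho_i(s,a)|\le H,$$
*where an empty maximum is zero. In time polynomial in $n,k,D,m,H$ and $\Lambda$, one can find a product of modules $\nu$ that, with probability at least $1-\alpha$, satisfies*
$$\mathrm{TV}(P_\lambda,P_\nu)=O\big(\sqrt{kDm\log(HMD)/N}\big).$$

**Proof:** Assume the sample is regular. Consider the rates
$$\mu_\theta(w,a)=g_{\mathcal D,a}(w)\exp\Big(\sum_{B\in\mathcal D}\theta(B,B(w),a)\Big),$$
with all coordinates of $\theta$ in $[-H,H]$. Their loss without the cap is convex in $\theta$.

Lemma 2(a) does not use ownership, so $g_{\mathcal D,a}(w)=1$ implies that all factors for $a$ are positive. Hence some $\theta$ gives $\mu_\theta(w,a)=g_{\mathcal D,a}(w)\lambda(w,a)$, whose loss is at most that of $\lambda$. Also, every step that passes the guards has $t_j\le\Lambda e^H$. The loss is therefore bounded in absolute value by $kM(\Lambda e^{(D+1)H}+DH)$ on the box, and the ellipsoid method minimizes it within 1 in the stated time.

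Round each coordinate down to a multiple of $1/(MD)$. This raises the loss by at most $n/M\le1$. The result $\nu$ lies in a fixed family of at most $(3HMD)^{kDm}$ products, counting zero as a possible factor. Apply Lemma 10 with $Q_\nu=P_\nu$, equal weights and $R_\nu\le2$. ∎

## 6. Examples

We have not implemented the algorithms. The following examples evaluate the bounds on two standard models.

**Tandem Queuing Network.** Consider $r$ queues of capacity $c$ in series, with labels $a_0,\dots,a_r$. Queue $i$ is a counter, incremented by $a_{i-1}$ and decremented by $a_i$. It owns $a_i$, with an arbitrary positive load-dependent rate when it is nonempty, and it disables $a_{i-1}$ when it is full. The first queue also owns the arrival label $a_0$. The chain has $(c+1)^r$ states.

The learner need not know the order of the queues. Take the dictionary of all counters of capacity at most $c$, with any increment label and any decrement label. Then $D\le ck^2$, $m=c+1$ and $b=r-1$. Theorem 7 gives error $\varepsilon$ from $\tilde O(rc/\varepsilon^2)$ traces, in time polynomial in $r$, $c$ and the size of the sample.

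**Shared Channel.** Place $r$ transmitters on the vertices of an unknown graph of maximum degree $\Delta$. Each alternates between idle and busy through two labels that it owns, with rates in $[1,K]$. While busy, it blocks its neighbors from starting. The reachable states are the independent sets of the graph. There are at least $2^{r/(\Delta+1)}$ of them, and they are pairwise inequivalent because they enable different finishing labels.

Use $\mathcal D(2,2)$ and $p=1/(k+1)$, where $k=2r$. We bound $\pi$ independently of $r$. The label and the two skeletons of a live cell involve a set $S$ of at most five transmitters. Take a feasible word whose last letter observes the cell, and delete the labels of all transmitters outside $S$. The word stays feasible and still observes the cell. Removing cycles in the joint state of $S$ and the two skeletons leaves such a word $v$ of length at most $2^5\cdot4=128$.

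Let $\Gamma$ be the set of labels of $S$ and its neighbors, so $|\Gamma|\le10(\Delta+1)$. While the projection of the trace on $\Gamma$ is a proper prefix of $v$, the next letter of $v$ is enabled. At total rate $E\le Kk$, it fires next with probability at least $(1-p)/E$. The probability of stopping or firing any label of $\Gamma$ is at most
$$p+(1-p)K|\Gamma|/E\le(1-p)K(|\Gamma|+1)/E.$$
So each letter of $v$ is matched with conditional probability at least $1/(K(|\Gamma|+1))$, and
$$\pi\ge\big(K(10\Delta+11)\big)^{-128}.$$
This constant is very crude, but it does not depend on $r$. Each label has a single positive rate, so Theorem 4(b) applies. For fixed $K$, $\Delta$, $\varepsilon$ and $\alpha$, the exact structure is recovered from $O(\log r)$ traces. Their expected total length is $O(r\log r)$, whereas a structurally complete sample has exponential length.

## 7. Conclusion and Future Work

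For networks of small modules with one owner per label, we have replaced identification in the limit by explicit sample bounds that do not involve the number of global states. Exact identification needs only local coverage and separated rates. Approximation needs neither, and for bounded module size its sample complexity is linear in the number of modules, up to logarithms.

Several questions remain. We do not know whether the factor $d^2$ in Corollary 11 can be reduced to $d$ with the same running time. Nor do we know whether a nearly linear sample bound can be achieved in polynomial time when arbitrarily many modules scale the rate of one label. It would also be useful to build the dictionary by state merging on projections of the traces, so that large but distinguishable modules need not be enumerated.
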